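# The Price of Adapting to a Source Condition in Kernel Quadrature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study numerical integration on the fractional subspaces $C^s\mathcal H$ of a reproducing kernel Hilbert space when the smoothness $s$ is unknown. Chatalic, Schreuder, De Vito and Rosasco showed that one rule attains, for all $s\le 1/2$, the rate predicted by the spectrum of $C$. We ask whether one rule can match, for every $s$, the best rule designed for that $s$. For weighted sums it cannot, and we determine what can be guaranteed instead. If the eigenvalues decay like $j^{-1/\gamma}$, a rate $m^{-\alpha}$ at smoothness $s$ can be turned into $m^{-\alpha-(s'-s)/\gamma}$ at all $s'\ge s$. No more is possible in general, although the optimal rates may be arbitrarily faster. In contrast, a nonlinear rule attains all the optimal rates with logarithmically more nodes, and this overhead is necessary. The Smolyak–Bakhvalov theorem on the optimality of linear rules therefore fails by polynomial factors once the smoothness is unknown. For translation-invariant kernels, matching $J$ convex rules with $m$ nodes each takes order $m$ nodes for a general rule, $m^2$ for a rule that commutes with scaling, and $m^J$ for a linear rule. These exponents are sharp.

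## 1 Introduction

A quadrature rule usually has to be chosen before the smoothness of the integrand is known. In classical function spaces this costs little, because some rules converge at the optimal rate for every smoothness at once. We examine whether the same holds for a general kernel and a general distribution.

Let $\rho$ be a probability measure on $\mathcal X$, and let $\mathcal H$ be a reproducing kernel Hilbert space (RKHS) with kernel $\kappa$ and feature map $\phi(x)=\kappa(x,\cdot)$. Write
$$I(f)=\int f\,d\rho,\qquad \mu=\int\phi\,d\rho,\qquad C=\int\phi\otimes\phi\,d\rho .$$
For $s\ge0$, the *fractional subspace* $\mathcal H^s=C^s\mathcal H$ carries the norm $\|f\|_s=\min\{\|g\|:C^sg=f\}$.

A *rule* with nodes $x_1,\dots,x_m$ is any map $A(f)=\Phi(f(x_1),\dots,f(x_m))$. We call it

- *homogeneous* if $A(cf)=cA(f)$ for all $c>0$;
- *linear* if $A(f)=\sum_iw_if(x_i)$;
- *convex* if it is linear with nonnegative weights summing to one.

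Medians of linear rules are homogeneous. So is Bayesian quadrature when the amplitude and the smoothness of the prior are fitted by maximum likelihood.

The worst-case error of a rule is
$$\mathcal E(A,s)=\sup_{\|f\|_s\le1}|I(f)-A(f)|.$$
For a linear rule $Q$ it equals $\|C^s(\mu-\mu_Q)\|$, where $\mu_Q=\sum_iw_i\phi(x_i)$. Let $e_m(s)$ be the infimum of $\mathcal E(Q,s)$ over linear rules with at most $m$ nodes.

**Known smoothness.** For a single value of $s$, nonlinear rules bring nothing. By the Smolyak–Bakhvalov theorem (Bakhvalov, 1971), for every rule $A$ there is a linear rule $Q$ on the same nodes with $\mathcal E(Q,s)\le\mathcal E(A,s)$.

**Objective.** Suppose that the eigenvalues of $C$ decay like $j^{-1/\gamma}$. Chatalic et al. (2023, Section 4.4) prove that leverage score sampling with least-squares weights reaches, up to logarithms, the rate $m^{-r(s)}$ for $s\in[0,1/2]$, where
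$$r(s)=\frac{2s+1}{2\gamma}.$$
They observe that each $\mathcal H^s$ is itself an RKHS, for which a dedicated rule could be built if $s$ were known. A dedicated rule can converge much faster than $m^{-r(s)}$, because the spectrum does not determine the difficulty of one integral. We ask whether a single rule can match $e_m(s)$ for all $s$, and how many nodes this takes.

### 1.1 Convergence Exponents

A *sequence* of rules is a family $A=(A_m)$ in which $A_m$ has at most $m$ nodes. Its exponent and the optimal exponent are
$$\alpha_A(s)=\liminf_{m\to\infty}\frac{-\log\mathcal E(A_m,s)}{\log m},\qquad \alpha(s)=\liminf_{m\to\infty}\frac{-\log e_m(s)}{\log m}.$$
Thus $\alpha_A\le\alpha$. We write $\alpha^+(s)$ for the optimal exponent among convex rules.

### 1.2 Summary of Contributions

- We characterize the finite functions $\alpha$ that occur for the spectral decay $j^{-1/\gamma}$. They are exactly those for which $\alpha-r$ is nonnegative and nondecreasing.
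- We find the best adaptation guarantee for linear and homogeneous rules. As a by-product, a rule subsampled from the data attains the rate $m^{-r(s)}$ for all $s\ge0$, with no saturation at $s=1/2$.
- We show that a nonlinear rule attains $\alpha(s)$ for all $s$, and that its logarithmic overhead in nodes is unavoidable.
- For translation-invariant kernels, we separate general, homogeneous and linear rules by sharp exponents.

**Layout.** Section 2 describes the constructions. Section 3 gives an overview of the results and of related work. Section 4 contains the formal statements, which are proved in the appendix.

## 2 Three Operations on Quadrature Rules

### 2.1 Lifting

Lifting corrects a linear rule $Q$ so that it integrates the leading eigenfunctions exactly. Fix $\lambda>0$ and put $C_\lambda=C+\lambda\,\mathrm{Id}$ and $d_{\rm eff}(\lambda)=\operatorname{tr}(CC_\lambda^{-1})$. Let $\Pi$ be the spectral projection of $C$ on $[\lambda,\infty)$.

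Draw $Y_1,\dots,Y_M$ independently from $q\,d\rho$, where $q(x)=\|C_\lambda^{-1/2}\phi(x)\|^2/d_{\rm eff}(\lambda)$ is the ridge leverage score density. Define
$$\tilde C=\frac1M\sum_{i=1}^M\frac{\phi(Y_i)\otimes\phi(Y_i)}{q(Y_i)},\qquad g=(\Pi\tilde C\Pi)^+(\mu-\mu_Q).$$
The lifted rule is
$$Q^\lambda(f)=Q(f)+\frac1M\sum_{i=1}^M\frac{g(Y_i)}{q(Y_i)}f(Y_i).$$

### 2.2 Clipping

Take rules $Q_1,\dots,Q_J$ for smoothness values $s_1<\dots<s_J$, together with tolerances $\varepsilon_j\ge\mathcal E(Q_j,s_j)$. Set $z_J=Q_J(f)$. For $j=J-1,\dots,1$, let $z_j$ be the point of
$$[Q_j(f)-\varepsilon_j,\;Q_j(f)+\varepsilon_j]$$
closest to $z_{j+1}$. The clipped rule returns $z_1$. It uses the union of the nodes, and in general it is not homogeneous.

### 2.3 Convolution

When $\mathcal X$ is an abelian group, two linear rules can be combined into
$$(Q*Q')(f)=\sum_{i,j}w_iw'_jf(x_i+x'_j).$$
Convexity is preserved, and the numbers of nodes multiply.

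## 3 Main Results

### 3.1 Assumptions

**Assumption 3.1 (Bounded kernel).** The space $\mathcal H$ is real and separable, $\phi$ is measurable, and $\kappa(x,x)\le1$ for all $x$.

This assumption is in force throughout. It gives $\|C\|\le1$, so the unit ball of $\mathcal H^s$ shrinks as $s$ grows, and all exponents are nondecreasing in $s$.

Multiplying $\kappa$ by a constant changes neither $\alpha$, nor $\alpha^+$, nor the exponents of homogeneous rules. We therefore omit the normalization in examples that involve only these quantities.

**Assumption 3.2 (Polynomial decay).** The eigenvalues of $C$ satisfy $\sigma_j=O(j^{-1/\gamma})$ for some $\gamma\in(0,1)$.

**Assumption 3.3 (Translation invariance).** The space $\mathcal X$ is a compact metrizable abelian group, $\rho$ is its Haar measure, and $\kappa(x,y)$ is a continuous function of $x-y$.

### 3.2 Main Rates

**Theorem 3.4 (Main result, informal).** *The following guarantees hold, and none of the exponents can be improved in general.*

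| Class of rules | Exponent on $\mathcal H^s$ of one sequence that converges on $\mathcal H$ (Assumption 3.2) | Nodes that suffice to match $J$ convex rules with $m$ nodes each (Assumption 3.3) |
|---|---|---|
| Linear | $\alpha(0)+s/\gamma$ | $m^J$ |
| Homogeneous | $\alpha(0)+s/\gamma$ | $\binom J2m^2$ |
| Unrestricted | $\alpha(s)$ | $Jm$, with errors at most doubled |

*The gap $\alpha(s)-\alpha(0)-s/\gamma$ can be any nondecreasing function that vanishes at $0$.*

These are quantization rates, that is, rates in $m$ with $\rho$ known. The lower bounds hold for all nodes and weights, so they also cover rules built from any number of samples.

The kernels in the lower bounds are constructed for the purpose. In periodic Sobolev spaces with the uniform measure one has $\alpha=r$, and the gap vanishes.

### 3.3 Related Work

**Spectral bounds.** Error bounds in terms of eigenvalues are given by Bach (2017), Krieg and Ullrich (2021) and Dolbeault et al. (2023), and for positive weights by Neumayer et al. (2026). Hinrichs et al. (2022) prove lower bounds for unfavourable spaces with a given spectrum. Our benchmark is instead the optimal error for the given kernel and distribution.

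**Superconvergence.** Bach (2017) and Chatalic et al. (2023) obtain faster rates for smoother integrands. For interpolation, the doubling of rates and its saturation are studied by Schaback (2018) and Wenzel (2026). Lifting is the classical idea of separating the main part of the integrand, implemented by weighted least squares as in Krieg and Ullrich (2021).

**Universal rules.** The search for rules that are good in many spaces at once goes back at least to Babuška (1968). Positive results for Sobolev-type scales include Krieg and Novak (2017), Kanagawa et al. (2020) and the median rules of Goda and L'Ecuyer (2022).

**Adaptive estimation.** Clipping is a noiseless form of the method of Lepski (1990). With noisy data, the cost of adaptation for linear functionals and the weakness of linear estimators on nonconvex classes are well understood (Cai and Low, 2004, 2005). The reduction to pairs in Lemma A.1 is in the spirit of those works and of Juditsky and Nemirovski (2020).

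**Summary.** The operations of Section 2 rest on known ideas. The main contribution is the set of matching lower bounds and the resulting classification. We know of no earlier polynomial separation between linear and nonlinear quadrature on a Hilbert scale.

## 4 Theoretical Analysis

### 4.1 Rates for Linear and Homogeneous Rules

**Theorem 4.1 (Lifting).** *Let $0<\lambda\le\|C\|$, $\delta\in(0,1)$ and $M\ge35\,d_{\rm eff}(\lambda)\log(16\,d_{\rm eff}(\lambda)/\delta)$. With probability at least $1-\delta$, every linear rule $Q$ satisfies*
$$\mathcal E(Q^\lambda,s')\le2\lambda^{s'-s}\,\mathcal E(Q,s)\qquad\text{for all }0\le s\le s'.$$
*On the same event, the lift of the zero rule has error at most $2\lambda^{s+1/2}$ on $\mathcal H^s$ for all $s\ge0$.*

**Corollary 4.2.** *Under Assumption 3.2 we have $\alpha\ge r$. For each $s\ge0$, there is a linear sequence $Q$ with*
$$\alpha_Q(s')\ge\alpha(s)+(s'-s)/\gamma\qquad\text{for all }s'\ge s.$$
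*In particular, $\alpha-r$ is nondecreasing.*

Lifting also works when $\rho$ is known only through samples.

**Corollary 4.3 (Empirical data).** *Let $\hat\rho_n$ be the empirical measure of $n$ independent samples from $\rho$, and let $\hat d$ be its effective dimension at $\lambda$. Assume that $\lambda\le\|C\|/2$ and $n\lambda\ge35\log(16/(\lambda\delta))$. Let $Q$ be the lift of the zero rule for $\hat\rho_n$, with $\lceil35\hat d\log(16\hat d/\delta)\rceil$ nodes. Then $\mathbb E\hat d\le d_{\rm eff}(\lambda)$, and with probability at least $1-4\delta$,*
$$\mathcal E(Q,s)\le4\lambda^{s+1/2}+(3+2s)\sqrt{\frac{8\log(2/\delta)}{n}}\qquad\text{for all }s\ge0.$$

**Remark 4.1 (Saturation).** This rule needs the leading eigenvectors of the kernel matrix, so its weights cost more than those of Chatalic et al. (2023). Some change of weights is necessary.

Indeed, in a periodic Sobolev space, $\mu$ is an eigenvector of $C$ with eigenvalue $\sigma_1$. If $\mu_Q$ is the orthogonal projection of $\mu$ on the span of the node features, then
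$$\mathcal E(Q,s)\ge\frac{\sigma_1^s\langle\mu,\mu-\mu_Q\rangle}{\|\mu\|}=\frac{\sigma_1^s\,\mathcal E(Q,0)^2}{\|\mu\|}.$$
The exponent of such rules never exceeds $2r(0)=r(1/2)$.

The next theorem shows that Corollary 4.2 is the only general constraint on $\alpha$, and the best general guarantee for homogeneous rules.

**Theorem 4.4 (Lifting is optimal).** *Let $\gamma\in(0,1)$, and let $\Delta:[0,\infty)\to[0,\infty)$ be any nondecreasing function. There are a countable set $\mathcal X$, a measure $\rho$ charging every point, and a bounded kernel with $\sigma_j\asymp j^{-1/\gamma}$, such that:*

1. *$\alpha(s)=r(s)+\Delta(s)$ for all $s\ge0$;*
2. *every homogeneous sequence with $\alpha_A(s)>-\infty$ satisfies*
$$\alpha_A(s')\le\alpha(s)+(s'-s)/\gamma\qquad\text{for all }s'\ge s.$$

If $\Delta$ is strictly increasing, a homogeneous sequence is rate-optimal for at most one value of $s$. If it is optimal for one value, its error on each rougher space is not even polynomially bounded.

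For linear rules, the Banach–Steinhaus theorem shows that the loss already occurs on a fixed integrand.

### 4.2 Rates for Nonlinear Rules

**Theorem 4.5 (Full adaptation).** *For every kernel and distribution:*

1. *there is a sequence of rules with $\alpha_A(s)=\alpha(s)$ for all $s\ge0$;*
2. *let $\mathcal S\subset[0,\infty)$ be a finite set on which $e_m>0$, and put $\Lambda=\max_{\mathcal S}e_m/\min_{\mathcal S}e_m$. Some rule with at most $(1+\log_2\Lambda)\,m$ nodes satisfies $\mathcal E(A,s)\le5e_m(s)$ for all $s\in\mathcal S$.*

The factor $\log\Lambda$ has the right order, whichever constant replaces $5$.

**Proposition 4.6.** *Let $m,J\ge1$ and $K\ge7$. There are a kernel, a distribution and a finite set $\mathcal S\subset[0,1/2]$ with $\Lambda\le K^J$, such that every rule with at most $Jm/2$ nodes has*
$$\mathcal E(A,s)\ge\tfrac K{10}\,e_m(s)\qquad\text{for some }s\in\mathcal S.$$

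### 4.3 Translation-Invariant Kernels

The optimal rules in Theorem 4.4 can have very large weights. We now show that a polynomial price remains when the eigenfunctions are bounded, the leverage scores are constant, and the competing rules have equal weights.

**Theorem 4.7.** *Let Assumption 3.3 hold. Let $J\ge2$, and let $Q_1,\dots,Q_J$ be convex rules with $m$ nodes and $\mathcal E(Q_j,s_j)\le\varepsilon_j$. Then all $J$ bounds are met*

- *by one convex rule with at most $m^J$ nodes;*
- *by one homogeneous rule with at most $\binom J2m^2$ nodes.*

*Consequently, some linear sequence has $\alpha_Q\ge\alpha^+/J$ at any $J$ prescribed values of $s$, and some homogeneous sequence has $\alpha_A(s)\ge\alpha^+(s)/2$ for all $s\ge0$.*

**Theorem 4.8 (Sharpness).** *Each of the following holds for some kernel on $\{-1,1\}^{\mathbb N}$ that satisfies Assumption 3.3, with $\sigma_j\asymp j^{-1/\gamma}$ and $0<\alpha^+<\infty$.*

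1. *Given $J\ge2$ and $\eta>0$, for suitable $\gamma<1$ and $s_1,\dots,s_J\in[0,1/2]$, all linear sequences $Q$ and all homogeneous sequences $A$ satisfy*
$$\min_j\frac{\alpha_Q(s_j)}{\alpha^+(s_j)}\le\frac1J+\eta,\qquad \min_j\frac{\alpha_A(s_j)}{\alpha^+(s_j)}\le\frac12+\eta .$$
2. *Given any $\gamma\in(0,1)$, any $s\ne s'$ and any $L>0$, every homogeneous sequence has $\alpha_A(t)\le\alpha^+(t)-L$ for $t=s$ or $t=s'$.*

## 5 Conclusion

The spectral rate $m^{-r(s)}$ can be attained for all $s$ by one weighted sum. The optimal rates cannot, in general. Attaining them in the worst case over unit balls requires a rule that depends on the scale of the integrand, and then costs only a logarithmic factor in nodes.

We have not determined the worst price for translation-invariant kernels at a fixed $\gamma$. Homogeneous algorithms that choose their nodes sequentially also remain to be studied.

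## Structure of the Appendix

Appendix A contains three deterministic lemmas. Appendix B proves the results of Section 4. Appendix C contains the concentration inequality.

We use the following observation several times. Given a nondecreasing function $\beta:[0,\infty)\to[0,\infty]$, call a sequence of distinct points $t_1,t_2,\dots$ *determining* for $\beta$ if it is dense in $[0,\infty)$ and contains $0$ and all discontinuities of $\beta$. Such a sequence exists. A nondecreasing function that dominates $\beta$ on it dominates $\beta$ everywhere.

## A Deterministic Lemmas

**Lemma A.1 (Reduction to pairs).** *Fix a finite node set $X$ and finite tolerances $(\varepsilon_s)_{s\in\mathcal S}$. The following are equivalent:*

- *some homogeneous rule on $X$ has $\mathcal E(A,s)\le\varepsilon_s$ for all $s\in\mathcal S$;*
- *for all $s,s'\in\mathcal S$, some linear rule on $X$ meets the bounds at $s$ and $s'$.*

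*Proof.* Let $A$ be such a homogeneous rule, so that $|I(f)-A(f)|\le\varepsilon_s\|f\|_s$ on $\mathcal H^s$. For $s\le s'$, define a seminorm on $\mathcal H^s$ by
$$N(f)=\inf\{\varepsilon_s\|f_0\|_s+\varepsilon_{s'}\|f_1\|_{s'}:f=f_0-f_1\}.$$
If $f=f_0-f_1$ vanishes on $X$, then $A(f_0)=A(f_1)$. Hence $|I|\le N$ on the subspace of functions vanishing on $X$.

By the Hahn–Banach theorem, this restriction of $I$ extends to a linear functional $E$ on $\mathcal H^s$ with $|E|\le N$. The functional $I-E$ vanishes on that subspace, so it is a linear rule on $X$. Its error functional is $E$, which meets both bounds.

Conversely, let $Q_{s,s'}$ be the linear rules. For $y\in\mathbb R^X$ put
$$\Phi(y)=\sup\{I(f)-\varepsilon_s\|f\|_s:\ s\in\mathcal S,\ f\in\mathcal H^s,\ f|_X=y\},$$
with $\Phi(y)=0$ if the set is empty. This map is homogeneous. Any two admissible pairs $(s,f)$ and $(s',f')$ satisfy
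$$I(f)-\varepsilon_s\|f\|_s\le Q_{s,s'}(f)=Q_{s,s'}(f')\le I(f')+\varepsilon_{s'}\|f'\|_{s'}.$$
Therefore $|\Phi(y)-I(f')|\le\varepsilon_{s'}\|f'\|_{s'}$. ∎

**Lemma A.2 (Prescribing the available nodes).** *Let $(b_j)$ be an orthonormal basis of a real separable Hilbert space. Let $\sigma_j,p_j>0$ satisfy $\sum p_j\le1/2$ and $\sup\sigma_j/p_j<\infty$. Let $V$ be a countable set of finitely supported unit vectors.*

*There are a countable subset $\mathcal X$ and a probability measure charging each of its points such that, for $\kappa(x,y)=\langle x,y\rangle$,*
$$C=\operatorname{diag}(\sigma_j),\qquad\mu=\sum_j\sqrt{p_j\sigma_j/2}\;b_j .$$
*The set $\mathcal X$ contains $\pm V$ and a positive multiple of each $b_j$. Its other points have at most two nonzero coordinates. Moreover,*
$$\kappa(x,x)\le\max\Big(1,\ 2\operatorname{tr}C,\ \sup_j\frac{\sigma_j}{2p_j}\Big).$$

*Proof.* Write $C=\operatorname{diag}(\sigma_j)$. Put mass $p_j$ at $\sqrt{\sigma_j/(2p_j)}\,b_j$. These atoms contribute the required mean and the second moment $C/2$.

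Since each $v\in V$ has finite support, we can choose $\eta_v>0$ with
$$\sum_v\eta_v\le\frac14,\qquad \sum_v\eta_v|v_j|\,\|v\|_1\le\frac{\sigma_j}2\quad\text{for all }j.$$
Put mass $\eta_v/2$ at each of $\pm v$.

The remaining second moment $W=C/2-\sum_v\eta_v\,v\otimes v$ is diagonally dominant, and
$$W=\sum_{i<j}|W_{ij}|\big(b_i+\operatorname{sign}(W_{ij})b_j\big)^{\otimes2}+\sum_j\Big(W_{jj}-\sum_{i\ne j}|W_{ij}|\Big)b_j^{\otimes2}.$$
Thus $W=\sum_uc_u\,u\otimes u$, where the $u$ are unit vectors with at most two nonzero coordinates, $c_u>0$, and $\sum c_u\le\operatorname{tr}C/2$.

With $R^2=2\operatorname{tr}C$, put mass $c_u/(2R^2)$ at each of $\pm Ru$. This uses mass at most $1/4$. Put any remaining mass at the origin. ∎

A block of $D$ coordinates, with $D$ a power of two, has an orthonormal *Hadamard basis* $h_0,\dots,h_{D-1}$. Its entries are $\pm D^{-1/2}$, and $h_0$ is constant and positive.

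**Lemma A.3.** *If $w$ is a combination of $k$ Hadamard vectors and $y$ has at most $D/(2k)$ nonzero coordinates, then $\|w-y\|^2\ge\|w\|^2/2$.*

*Proof.* By Cauchy–Schwarz, each squared coordinate of $w$ is at most $k\|w\|^2/D$. Hence the support of $y$ carries at most half of $\|w\|^2$. ∎

## B Proofs of the Main Results

### B.1 Proofs for Linear and Homogeneous Rules (Section 4.1)

**Proof of Theorem 4.1.** Apply Lemma C.1 to $\xi_i=C_\lambda^{-1/2}\phi(Y_i)/\sqrt{q(Y_i)}$, with $B=d_{\rm eff}(\lambda)$. With probability at least $1-\delta$,
$$C-\tfrac14C_\lambda\preceq\tilde C\preceq C+\tfrac14C_\lambda .$$
On this event, $\Pi\tilde C\Pi\succeq\frac12\Pi C\Pi$ and $\|\Pi^\perp\tilde C\Pi^\perp\|\le\frac32\lambda$.

Let $v=\mu-\mu_Q$. The residual of $Q^\lambda$ is $v-\tilde Cg$, and $\Pi\tilde Cg=\Pi v$. Moreover,
$$\|\Pi^\perp\tilde Cg\|^2\le\tfrac32\lambda\,\langle g,\tilde Cg\rangle=\tfrac32\lambda\,\langle v,(\Pi\tilde C\Pi)^+v\rangle\le3\lambda\|C^{-1/2}\Pi v\|^2 .$$
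It follows that
$$\mathcal E(Q^\lambda,s')\le\|C^{s'}\Pi^\perp v\|+\sqrt3\,\lambda^{s'+1/2}\|C^{-1/2}\Pi v\|.\tag{1}$$
The right side is at most
$$\lambda^{s'-s}\big(\|\Pi^\perp C^sv\|+\sqrt3\,\|\Pi C^sv\|\big)\le2\lambda^{s'-s}\|C^sv\|.$$

For $Q=0$ we have $v=\mu$. Since $\mu\otimes\mu\preceq C$, we can write $\mu=C^{1/2}u$ with $\|u\|\le1$. The right side of (1) is then at most $\lambda^{s'+1/2}(\|\Pi^\perp u\|+\sqrt3\|\Pi u\|)\le2\lambda^{s'+1/2}$. ∎

**Proof of Corollary 4.2.** We may assume $C\neq0$. Assumption 3.2 gives $d_{\rm eff}(\lambda)=O(\lambda^{-\gamma})$. Take $\lambda=(\log^2m/m)^{1/\gamma}$ and $\delta=1/2$. For large $m$, Theorem 4.1 then provides a lift with at most $m/2$ new nodes.

Lifting the zero rule gives $\alpha\ge r$. For the second claim, lift a rule with $\lfloor m/2\rfloor$ nodes whose error at $s$ is at most $e_{\lfloor m/2\rfloor}(s)+e^{-m}$. Finally, $r(s')-r(s)=(s'-s)/\gamma$. ∎

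**Proof of Corollary 4.3.** Let $\hat\mu$ and $\hat C$ be the empirical mean and covariance operator. The bound on $\mathbb E\hat d$ follows from the concavity of $C\mapsto\operatorname{tr}(CC_\lambda^{-1})$.

Put $\zeta=\sqrt{8\log(2/\delta)/n}\le1$. We use Lemma C.1 with $B=1/\lambda$, and Hoeffding's inequality in Hilbert spaces (Pinelis, 1994, Theorem 3.5). With probability at least $1-3\delta$,
$$C\preceq\tfrac43\hat C+\tfrac\lambda3\,\mathrm{Id},\qquad\|\mu-\hat\mu\|\le\zeta,\qquad\|C-\hat C\|_{\rm HS}\le\zeta .$$
The first inequality implies $\lambda\le\|\hat C\|$, so Theorem 4.1 applies to $\hat\rho_n$. Outside a further event of probability $\delta$, the vector $v=\hat\mu-\mu_Q$ satisfies $\|\hat C^sv\|\le2\lambda^{s+1/2}$ for all $s\geq0$.

Since $\mathcal E(Q,s)\le\zeta+\|C^sv\|$, it remains to bound $\|C^sv\|$.

- For $s\le1/2$, we have $\|C^{1/2}v\|^2\le\frac{20}3\lambda^2$. Hence $\|C^sv\|\le\|v\|^{1-2s}\|C^{1/2}v\|^{2s}\le3\lambda^{s+1/2}$.
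- For $1/2\le s\le1$, the standard bound $\|C^s-\hat C^s\|\le\|C-\hat C\|^s$ gives $\|C^sv\|\le2\lambda^{s+1/2}+2\zeta^s\sqrt\lambda$. Here $\zeta^s\sqrt\lambda\le\max(\zeta,\lambda)^{s+1/2}\le\lambda^{s+1/2}+\zeta$.
- For $s\ge1$, the map $t\mapsto t^s$ is $s$-Lipschitz on $[0,1]$. Hence $\|C^s-\hat C^s\|_{\rm HS}\le s\zeta$, and $\|C^sv\|\le2\lambda^{s+1/2}+2s\zeta$. ∎

**Proof of Theorem 4.4.** The idea is to provide, for each smoothness $t$, special nodes that are accurate on $\mathcal H^t$ and very inaccurate on rougher spaces.

*Construction.* Let $(t_i)$ be determining for $\Delta$. For each $l\ge1$, take a block of $2^l$ coordinates with eigenvalue $\lambda_l=2^{-l/\gamma}$, masses $p_j=2^{-l}/(4l^2)$ and Hadamard basis $(h_{l,i})_i$.

For $1\le i\le l$, choose integers $l'=l'(l,i)>l$, all distinct, so large that
$$2^{-l\Delta(t_i)}(\lambda_l/\lambda_{l'})^{t_i-t_j}\ge2^{l^2}\qquad\text{whenever }j\le l\text{ and }t_j<t_i.\tag{2}$$
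Define
$$v_{l,i}=h_{l,0}+2^{-l\Delta(t_i)}\Big(h_{l,i}+(\lambda_l/\lambda_{l'})^{t_i}h_{l',l'+1}\Big).$$
Apply Lemma A.2 to the normalized vectors $v_{l,i}$, which is possible because $\gamma<1$. Then $\sigma_j\asymp j^{-1/\gamma}$ and
$$\mu=\sum_l\mu_lh_{l,0},\qquad\text{where}\quad\lambda_l^s\mu_l=\frac{2^{-lr(s)}}{l\sqrt8}.$$

*Upper bound on the error.* Let $s=t_i$ and $l\ge i$. Reproduce $\mu$ exactly on the blocks $k<l$ with the coordinate nodes. Add $\mu_kv_{k,i}$ for $l\le k\le l^2$. This rule has at most $2^l+l^2$ nodes, and its error at $s$ is at most
$$2\sum_{k\ge l}\lambda_k^s\mu_k2^{-k\Delta(s)}+\sum_{k>l^2}\mu_k=O\big(2^{-l(r(s)+\Delta(s))}\big).$$
So $\alpha\ge r+\Delta$ at every $t_i$, and hence everywhere.

*Lower bound on the error.* A linear rule with $m$ nodes satisfies
$$\mu_Q=y+\sum_{k,i}\mu_kc_{k,i}v_{k,i},$$
where $y$ has at most $2m$ nonzero coordinates. In block $k$, the vector $\mu-\mu_Q+y$ is a combination of at most $k+2$ Hadamard vectors.

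Let $l$ be the least positive integer with $2^l\ge4m(l+2)$, so that $2^l=m^{1+o(1)}$. Lemma A.3 applies in every block $k\ge l$. Write $c_i=c_{l,i}$, and keep only the directions $h_{l,0}$, $h_{l,i}$ and $h_{l',l'+1}$. For every $t\geq0$ this gives
$$2\mathcal E(Q,t)^2\ge\lambda_l^{2t}\mu_l^2\Big[\Big(1-\sum_{i\le l}c_i\Big)^2+\sum_{i\le l}c_i^2\,4^{-l\Delta(t_i)}\Big(1+(\lambda_l/\lambda_{l'})^{2(t_i-t)}\Big)\Big].\tag{3}$$

Suppose that $s=t_j$ and that $\mathcal E(Q_m,s)$ is polynomially bounded. Since $2^{l^2}$ grows faster than any power of $m$, (2) and (3) give
$$\sum_{i:\,t_i>s}|c_i|\to0 .$$
For large $m$, therefore, either $|1-\sum_ic_i|\ge1/2$, or $|c_i|\ge1/(4l)$ for some $i$ with $t_i\le s$. In both cases, (3) at any $t=s'$ yields
$$\mathcal E(Q_m,s')\ge\frac{\lambda_l^{s'}\mu_l\,2^{-l\Delta(s)}}{4\sqrt2\,l}=m^{-r(s')-\Delta(s)+o(1)}.$$

If $s$ is not among the $t_j$, then $\Delta$ is continuous at $s$. Apply the argument at points $t_j>s$, where the error is no larger, and let $t_j\downarrow s$. Thus, for all $s$ and $s'$,
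$$\alpha_Q(s)>-\infty\quad\Longrightarrow\quad\alpha_Q(s')\le r(s')+\Delta(s).$$

Taking $s'=s$ and a nearly optimal sequence completes claim 1. Claim 2 follows for linear sequences, and then for homogeneous sequences by Lemma A.1 with $\mathcal S=\{s,s'\}$. ∎

### B.2 Proofs for Nonlinear Rules (Section 4.2)

**Proof of Theorem 4.5.** Consider the clipped rule $A$, and let $\|f\|_{s_j}\le1$. The unit balls are nested, so $I(f)$ lies in the intervals with indices $1,\dots,j$. In particular $|z_j-I(f)|\le2\varepsilon_j$. Projecting on an interval that contains $I(f)$ cannot increase the distance to $I(f)$. Hence
$$\mathcal E(A,s_j)\le2\varepsilon_j\qquad\text{for all }j.\tag{4}$$

For claim 1, let $(t_j)$ be determining for $\alpha$. Put $J=\lfloor\log m\rfloor$ and $m'=\lfloor m/J\rfloor$. For each $j\le J$, take a rule with $m'$ nodes and tolerance $e_{m'}(t_j)+e^{-m}$. Sort these rules by smoothness and clip them. By (4), $\alpha_A\ge\alpha$ at every $t_j$, and hence everywhere.

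For claim 2, let $s_1=\min\mathcal S$. Let $s_{j+1}$ be the least $s\in\mathcal S$ with $e_m(s)\le e_m(s_j)/2$, as long as one exists. This selects at most $1+\log_2\Lambda$ values. Clip rules with $m$ nodes and tolerances $\varepsilon_j=\frac54e_m(s_j)$. If $s_j$ is the last selected value not exceeding $s\in\mathcal S$, then
$$\mathcal E(A,s)\le\tfrac52e_m(s_j)\le5e_m(s).\qquad∎$$

**Proof of Proposition 4.6.** Let $D\ge4Jm(J+1)$ be a power of two, and let $\lambda=1/(4mD)$. Fix $0<s_1<\dots<s_J\le1/2$ with $\lambda^{s_J}\ge1/2$.

For each $k\le m$, take two blocks of $D$ coordinates. The first has eigenvalue $\lambda$ and Hadamard basis $(h_{k,i})$. The second has eigenvalue $\lambda'<\lambda$ and Hadamard basis $(h'_{k,i})$. Apply Lemma A.2 with all masses equal to $\lambda$ and with the normalizations of
$$v_{k,i}=h_{k,0}+K^{-i}\big(h_{k,i}+(\lambda/\lambda')^{s_i}h'_{k,i}\big),\qquad1\le i\le J.$$
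Then $\kappa(x,x)\le1$ and $\mu=\mu_0\sum_kh_{k,0}+O(\sqrt{\lambda'})$, where $\mu_0>0$ does not depend on $\lambda'$. We take $\lambda'$ sufficiently small.

The rule with $\mu_Q=\mu_0\sum_kv_{k,j}$ shows that
$$e_m(s_j)^2\le3m\mu_0^2K^{-2j}.$$

Now let $Q$ be linear with at most $Jm$ nodes. Let $I_k$ be the set of $i$ for which a multiple of $v_{k,i}$ is a node. Fix $j$ and put $\omega_i=K^{-2i}\big(1+(\lambda/\lambda')^{2(s_i-s_j)}\big)$. As in (3), Lemma A.3 gives
$$\mathcal E(Q,s_j)^2\ge\frac{\mu_0^2}8\sum_k\min_c\Big[\Big(1-\sum_{i\in I_k}c_i\Big)^2+\sum_{i\in I_k}\omega_ic_i^2\Big]=\frac{\mu_0^2}8\sum_k\frac1{1+\sum_{i\in I_k}\omega_i^{-1}}.$$

We have $\omega_i^{-1}\le K^{2i}$, and $\sum_{i>j}\omega_i^{-1}\le1$ for small $\lambda'$. So each denominator is at most $2K^{2j}$, and it is at most $2K^{2j-2}$ when $j\notin I_k$. The first bound gives $e_m(s_j)^2\ge m\mu_0^2K^{-2j}/16$, whence $\Lambda\le7K^{J-1}\le K^J$.

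If $Q$ has at most $Jm/2$ nodes, some $j$ is missing from at least $m/2$ of the sets $I_k$. For this $j$,
$$\mathcal E(Q,s_j)^2\ge\frac{m\mu_0^2K^{2-2j}}{32}\ge\frac{K^2}{96}\,e_m(s_j)^2 .$$
This $j$ depends only on the nodes. The Smolyak–Bakhvalov theorem therefore extends the bound to all rules. ∎

### B.3 Proofs for Translation-Invariant Kernels (Section 4.3)

Under Assumption 3.3, we can write $\kappa(x,y)=\sum_\chi\sigma_\chi\chi(x)\overline{\chi(y)}$, where $\chi$ ranges over the characters. The $\sigma_\chi$ are the eigenvalues of $C$, and linear rules satisfy
$$\mathcal E(Q,s)^2=\sum_\chi\sigma_\chi^{1+2s}\,|I(\chi)-Q(\chi)|^2.\tag{5}$$

**Proof of Theorem 4.7.** A convex rule has $Q(1)=1$ and $|Q(\chi)|\le1$. Also $I(\chi)=0$ for $\chi\ne1$, and $(Q*Q')(\chi)=Q(\chi)Q'(\chi)$. By (5), a convolution of convex rules is at least as accurate as each factor, for every $s$.

For the convex rule, take $Q_1*\dots*Q_J$. For the homogeneous rule, apply Lemma A.1 to the union of the nodes of the $Q_i*Q_j$ with $i<j$.

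The linear exponent follows by using factors with $\lfloor m^{1/J}\rfloor$ nodes. For the homogeneous exponent, use the first $J=\lfloor\log m\rfloor$ points of a sequence determining for $\alpha^+$, and factors with $\lfloor\sqrt m/J\rfloor$ nodes. ∎

**Proof of Theorem 4.8.** We arrange the characters in blocks so that each additional block integrated accurately doubles the number of nodes. Different values of $s$ call for different sets of blocks.

*Step 1: the kernel.* Fix $u_1,\dots,u_J\in(0,1)$, $a_1,\dots,a_J>0$ and $T>0$. Put
$$\theta=\frac1T\sum_j\frac1{u_ja_j},$$
and take $T$ so large that $u_i+\theta<1$ for all $i$.

A *block* is a pair $b=(i,l)$ with $1\le i\le J$ and $l\ge1$. Set
$$D_b=2^{\lceil Tu_ia_il\rceil},\qquad\sigma_b=2^{-Ta_il/\gamma}.$$
Order the blocks by increasing $u_ia_il$, breaking ties arbitrarily. Then $(i,l)$ has at most $\theta Ta_il$ predecessors, and $D_{b'}$ divides $D_b$ whenever $b'$ precedes $b$.

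The group consists of all sign vectors with coordinates $x_k$, for $k\ge1$, and $x_{b,c}$, for $c\in\mathbb Z/D_b\mathbb Z$. For a finite set $F$ of blocks and an integer $c$, let
$$\chi_{F,c}(x)=\prod_{b\in F}x_{b,\;c\bmod D_b}.$$
Let $\Gamma_b$ be the set of these characters for which $b$ is the last element of $F$. Its members correspond bijectively to the pairs $(F,\,c\bmod D_b)$. The sets $\Gamma_b$ are disjoint, and
$$|\Gamma_b|\le2\cdot2^{Ta_il(u_i+\theta)}\le2\sigma_b^{-\gamma}.\tag{6}$$

Define
$$\kappa(x,y)=1+\sum_{k\ge1}k^{-1/\gamma}x_ky_k+\sum_b\sigma_b\sum_{\chi\in\Gamma_b}\chi(x)\chi(y).$$
By (6), the number of eigenvalues above a small $\lambda$ is of order $\lambda^{-\gamma}$. Hence $\sigma_j\asymp j^{-1/\gamma}$, and the series converges uniformly. Below we write $\tau_s=(1+2s)/\gamma>1$.

*Step 2: equal-weight rules.* Let $S$ be a finite set of blocks. Let $Q_S$ be the average, over all signs $y_0$ and $(y_b)_{b\in S}$, of the evaluation at the point with

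- $x_k=y_0$ for all $k$;
- $x_{b,c}=y_b$ for $b\in S$;
- $x_{b,c}=1$ for $b\notin S$.

This rule has $2^{|S|+1}$ nodes. It is exact on $1$, on every $x_k$, and on $\Gamma_b$ for $b\in S$. By (5) and (6),
$$\mathcal E(Q_S,s)^2\le2\sum_{(i,l)\notin S}2^{-Ta_il(\tau_s-u_i-\theta)}.$$

Put
$$\beta(s)=\frac T2\Big(\sum_i\frac1{a_i(\tau_s-u_i-\theta)}\Big)^{-1}.$$
Let $S$ consist of the blocks with $Ta_il(\tau_s-u_i-\theta)\le2\beta(s)\log_2(m/2)$. Then $|S|\le\log_2(m/2)$, and the error is $O(m^{-\beta(s)})$. Therefore
$$\alpha^+(s)\ge\beta(s).\tag{7}$$

*Step 3: an inequality for all linear rules.* Let $Q$ have $m$ nodes and arbitrary weights. Fix a finite set $S$ of blocks and an integer $c$. The map $x\mapsto(x_{b,\,c\bmod D_b})_{b\in S}$ sends $Q$ to a signed measure $\nu$ on $\{-1,1\}^S$ with at most $m$ atoms. Parseval's identity gives
$$\sum_{F\subseteq S}|Q(\chi_{F,c})-I(\chi_{F,c})|^2=2^{|S|}\sum_y\big(\nu(y)-2^{-|S|}\big)^2\ge1-m2^{-|S|}.$$
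Average over $c$ modulo $\max_{b\in S}D_b$. Each character of $\Gamma_b$ occurs for at most a fraction $1/D_b$ of the values of $c$. Hence
$$|Q(1)-1|^2+\sum_{b\in S}\frac1{D_b}\sum_{\chi\in\Gamma_b}Q(\chi)^2\ge1-m2^{-|S|}.\tag{8}$$

*Step 4: the trade-off between exponents.* We claim that every linear sequence and every finite set $\mathcal S$ satisfy
$$\sum_{i=1}^J\max_{s\in\mathcal S}\frac{2\alpha_Q(s)}{Ta_i(\tau_s-u_i)}\le1.\tag{9}$$
We may assume that $\alpha_Q(s)>0$ for some $s\in\mathcal S$. Then $Q_m(1)\to1$ by (5).

Choose $L_i>0$ strictly below the $i$-th maximum in (9), and let $S_m=\{(i,l):l\le L_i\log_2m\}$. For $b=(i,l)\in S_m$ and the maximizing $s$, (5) gives
$$\frac1{D_b}\sum_{\chi\in\Gamma_b}Q_m(\chi)^2\le\frac{\mathcal E(Q_m,s)^2}{D_b\,\sigma_b^{1+2s}}\le\mathcal E(Q_m,s)^2\,m^{Ta_iL_i(\tau_s-u_i)}.$$
By the choice of $L_i$, this decays like a negative power of $m$.

Since $|S_m|=O(\log m)$, the left side of (8) tends to zero. Thus $|S_m|\le1+\log_2m$ for large $m$, which forces $\sum_iL_i\le1$. This proves (9). In particular, $\alpha^+$ is finite.

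*Step 5: choice of the parameters.* Define probability vectors $p_s$ on $\{1,\dots,J\}$, and a number $\Sigma(\mathcal S)$, by
$$p_s(i)\propto\frac1{a_i(\tau_s-u_i)},\qquad\Sigma(\mathcal S)=\sum_i\max_{s\in\mathcal S}p_s(i).$$
This is the sum that Shtarkov (1987) introduced in universal coding. As $T\to\infty$ we have $\theta\to0$. Combining (7) and (9) gives, uniformly over linear sequences,
$$\min_{s\in\mathcal S}\frac{\alpha_Q(s)}{\alpha^+(s)}\le\frac{1+o(1)}{\Sigma(\mathcal S)}.\tag{10}$$
By Lemma A.1, (10) also holds for homogeneous sequences when $|\mathcal S|=2$.

For claim 1, take a small $\varepsilon>0$ and set
$$u_i=1-\varepsilon^i,\qquad a_i=\varepsilon^{-i/2},\qquad\gamma=\frac1{1+\varepsilon^J}.$$
Define $s_j\in[0,1/2]$ by $\tau_{s_j}=1+\varepsilon^j$. Then
$$p_{s_j}(i)\propto\frac{\varepsilon^{(i+j)/2}}{\varepsilon^i+\varepsilon^j}.$$
The right side equals $1/2$ for $i=j$ and is at most $\sqrt\varepsilon$ otherwise. Hence $p_{s_j}(j)\to1$ as $\varepsilon\to0$. So $\Sigma(\{s_1,\dots,s_J\})\to J$ and $\Sigma(\{s_1,s_2\})\to2$. Choose $\varepsilon$ small and then $T$ large in (10).

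For claim 2, take $J=2$, $a_1=a_2=1$, $u_1=1/3$ and $u_2=2/3$. The ratio
$$\frac{p_t(1)}{p_t(2)}=\frac{\tau_t-2/3}{\tau_t-1/3}$$
is strictly increasing in $t$. Hence $p_s\ne p_{s'}$, and $\Sigma(\{s,s'\})>1$. By (10), for all large $T$, every homogeneous sequence loses a fixed fraction of $\alpha^+$ at $s$ or at $s'$. By (7), $\alpha^+$ grows at least linearly in $T$, so the loss eventually exceeds $L$. ∎

## C Concentration Inequality

**Lemma C.1.** *Let $0<\lambda\le\|C\|$ and $\delta\in(0,1)$. Let $\xi_1,\dots,\xi_M$ be i.i.d. in $\mathcal H$, with $\|\xi_i\|^2\le B$ and $\mathbb E\,\xi_i\otimes\xi_i=G$, where $G=CC_\lambda^{-1}$. If $M\ge35B\log(16B/\delta)$, then with probability at least $1-\delta$,*
$$\Big\|\frac1M\sum_i\xi_i\otimes\xi_i-G\Big\|\le\frac14 .$$

*Proof.* We use Tropp (2015, Theorem 7.7.1). It states that if the $Z_i$ are independent centred symmetric matrices with $Z_i\preceq B\,\mathrm{Id}$ and $\sum\mathbb EZ_i^2\preceq V$, then for $t\ge\|V\|^{1/2}+B/3$,
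$$\mathbb P\Big(\lambda_{\max}\Big(\sum Z_i\Big)\ge t\Big)\le\frac{4\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+Bt/3}\Big).$$

Take $Z_i=\pm(\xi_i\otimes\xi_i-G)$, $V=MBG$ and $t=M/4$. We have $1/2\le\|G\|\le1$ and $\operatorname{tr}G\le B$. In particular $M\ge72B$, so the condition on $t$ holds. The two signs together fail with probability at most $16Be^{-M/(35B)}\le\delta$.

In infinite dimension, apply this on the span of the first $N$ eigenvectors of $C$ and let $N\to\infty$. ∎
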